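\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Gradient-Free Distributed Tracking of a Moving Minimizer at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $N$ agents on a strongly connected digraph of diameter $D$ must track the minimizer of a sum of time-varying Lipschitz convex functions on $\R^p$. Each agent sees two values of its own function per time-step. Known bounds on the dynamic regret grow at least like $\sqrt T$, even when the minimizer path length $\omega_T$ is bounded. We prove that regret $\tilde{\mathcal O}((\sqrt N p^2+NDp)(1+\omega_T))$ is attainable without smoothness, strong convexity or knowledge of $\omega_T$. The horizon enters only through logarithms, and the network only through an additive term. We also prove a lower bound for all algorithms. On every digraph with $p\ge ND$, these results identify the minimax dynamic regret on the unit ball, up to logarithmic factors, as
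\[
\min\Big\{NT,\ \sqrt{NpT(1+\omega_T)},\ \sqrt N\,p^2(1+\omega_T)\Big\}.
\]
The factor $\sqrt N$ comes from a new oracle in which the agents share part of their probing direction. The algorithm is obtained by a minimax argument and is not computationally efficient.
\end{abstract}

\section{Introduction}
In source localization, resource allocation and other coordination tasks, several agents try to minimize the sum of their private costs while those costs change. An agent can often measure its cost but cannot differentiate it. The usual hope is that the optimal decision moves slowly, even if the costs change quickly. Performance is then measured by the dynamic regret against the minimizers, and the difficulty of an instance by their path length $\omega_T$. This paper asks how much regret is unavoidable in this setting.

\textit{Related Works:} Pang and Hu \cite{PangHu} studied the problem on strongly connected digraphs, using the two-point oracle of \cite{Nesterov}. For known $\omega_T$ they obtained regret $\mathcal O(N^{4/3}p^{2/3}\omega_T^{1/3}T^{2/3})$, with constants that depend on the graph. Distributed methods with gradients achieve $\mathcal O(\sqrt{T(1+\omega_T)})$ \cite{Shahrampour}, and the network dependence of $\sqrt T$ static regret was sharpened in \cite{Wan,YangComp,Qiu}. For one agent with two-point feedback, Yang \textit{et al.} \cite{Yang} proved a bound of order $\sqrt{T\omega_T}$. Their lower bound assumes noisy gradients. They reached $\mathcal O(1+\omega_T)$ with full information, or with gradients of smooth functions whose minimizers are stationary points. The best two-point bound known to us is $\mathcal O(\sqrt{pT(1+\omega_T)})$ \cite{Zhao,He}. It is optimal against arbitrary comparator sequences, but this does not settle the case where the comparators are the minimizers. Regret that does not grow polynomially with $T$ is known in the cutting-plane game \cite{Gollapudi,Gupta}, where one learner seeks a fixed target and receives an exact separating vector. Convex function chasing \cite{Sellke} allows a moving target but reveals whole functions.

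\textit{Contributions:} 1) Theorem~\ref{thm:upper} gives regret $\tilde{\mathcal O}((\sqrt Np^2+NDp)(1+\omega_T))$ on any strongly connected digraph. 2) Theorem~\ref{thm:lower} shows that the leading coefficient $\sqrt Np^2$ is necessary, even with instantaneous communication. Corollary~\ref{cor:minimax} then determines the minimax regret jointly in $N$, $p$, $T$ and $\omega_T$ when $p\ge ND$. 3) We give an oracle suited to local gradients that are large and cancel. Let $g$ be the gradient of the average objective. Independent probing directions, as in \cite{PangHu}, leave a variance of order $1/N$ per coordinate even when $g=0$. A common direction gives variance of order $\|g\|^2$, but forfeits all gain from $N$ (Remark~\ref{rem:sync}). With the same two evaluations, our oracle has noise variance $\tilde{\mathcal O}(\|g\|/\sqrt N)$ per coordinate, without knowing $\|g\|$.

Several ingredients come from earlier work. The passage to a Bayesian problem and the comparison of regret with information follow \cite{Russo,BDKP}. Gaussian Hessian estimates appear in \cite{LG,Bakhtiari}, and our test function is related to the kernels of \cite{BLE}. We also use batching as in \cite{Wan,Qiu}, chaining of mutual information \cite{Asadi}, Wasserstein continuity of entropy \cite{PW}, a variant of the Lewis position \cite{Lewis}, and extrapolation to zero noise \cite{Cook}. The lower bound draws on sampling by random subspheres \cite{KR} and on Fisher information under information constraints \cite{Barnes}. The versions needed here are proved below.

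\textit{Notations:} The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbb B$ the unit ball. Mutual information is $\mathrm I$, and relative entropy is $\KL$. The letters $c,C$ denote positive absolute constants that may change between lines.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Definition}
At time-step $t=1,\ldots,T$, agent $j$ has a local objective $f^t_j$, and the global objective is $f^t=\sum_{j=1}^Nf^t_j$. Agent $j$ selects a decision $x^j_t\in\Omega$ and a probe $\tilde x^j_t\in\R^p$. It observes $f^t_j(x^j_t)$ and $f^t_j(\tilde x^j_t)$, and then sends messages to its out-neighbors in a digraph $\mathcal G$.

\begin{Assumption}\label{as:f}
The functions $f^t_j:\R^p\to\R$ are convex, $1$-Lipschitz and fixed before play. The set $\Omega$ is closed and convex, and $\rho_0\mathbb B\subseteq\Omega\subseteq\mathbb B$ for some $\rho_0>0$.
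\end{Assumption}
\begin{Assumption}\label{as:g}
Every agent can reach every other along at most $D$ directed edges, where $1\le D\le N$.
\end{Assumption}

Other Lipschitz constants and radii follow by scaling. The agents know $\mathcal G$, $\Omega$ and $T$, and they share random bits. (One agent can distribute the bits in the first $D$ steps, at an extra regret of $2ND$.) The dynamic regret of agent $i$ and the minimizer path length are
\[
\mathbf R_i(T)=\sum_{t=1}^T\big(f^t(x^i_t)-f^t(x^\star_t)\big),\qquad
\omega_T=\sum_{t=1}^{T-1}\|x^\star_{t+1}-x^\star_t\|,
\]
where $x^\star_t$ minimizes $f^t$ on $\Omega$. If minimizers are not unique, we take the selection with the shortest path. The minimax regret $\mathbf R^\star(T,\omega)$ is the infimum over algorithms of the supremum of $\max_i\E[\mathbf R_i(T)]$ over sequences with $\omega_T\le\omega$.

Put $n=10NpT/\rho_0$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. A quantity is \emph{negligible}, written $\eps$, if it is at most $n^{-C}$ with an exponent that can be made as large as desired by enlarging the absolute constants of the construction.

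\subsection{Preliminaries}
\begin{Lemma}\label{lem:gauss}
Let $\phi:\R^p\to\R$ be convex and Lipschitz, and let $\xi$ be standard Gaussian.
\begin{enumerate}
\item $\E[\nabla\phi(\xi)\xi^\top]=\E[\phi(\xi)(\xi\xi^\top-I)]$. This matrix is symmetric, and its trace is at least $\E\phi(\xi)-\phi(0)\ge0$.
\item If $\phi\ge0$, then $\E\|\nabla\phi(\xi)\|\le7\E\phi(\xi)+\E\ip{\nabla\phi(\xi)}{\xi}$.
\item If $\phi$ is $1$-Lipschitz and $x=m+B\xi$ with $B\succeq aI$, then for all $u$ and $\mu>0$,
\[
\E\big|\mu^{-1}(\phi(x+\mu u)-\phi(x))-\ip{\nabla\phi(x)}{u}\big|\le\mu\|u\|^2/a.
\]
\end{enumerate}
\end{Lemma}
\begin{Proof}
Part 1) follows from Gaussian integration by parts and convexity. For 2), let $e$ be a unit vector. We have $\phi\ge\phi(e)$ on a half-space with $e$ on its boundary, and this half-space has Gaussian measure above $1/7$. Hence $\phi(e)\le7\E\phi$. Convexity gives $\ip{\nabla\phi(\xi)}{e}\le\phi(e)+\ip{\nabla\phi(\xi)}{\xi}$, and we maximize over $e$. For 3), the difference quotient lies between $\ip{\nabla\phi(x)}{u}$ and $\ip{\nabla\phi(x+\mu u)}{u}$. The laws of $x$ and $x+\mu u$ are within $\mu\|u\|/(2a)$ in total variation.
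\end{Proof}

The next lemma bounds how much can be learned about a slowly moving point at resolution $s$.

\begin{Lemma}\label{lem:budget}
Let $X_1,\ldots,X_M$, $M\le n$, be finitely valued random points of $\mathbb B$, and let $(\mathcal F_b)$ be a filtration. Let $\zeta$ be an independent standard Gaussian vector. For every $s>0$,
\[
s\sum_{b=1}^M\mathrm I(X_b+s\zeta;\mathcal F_{b+1}\mid\mathcal F_b)\lesssim\sqrt p\,\Big(1+\sum_{b<M}\E\|X_{b+1}-X_b\|\Big).
\]
\end{Lemma}
\begin{Proof}
Let $\mathcal H(X)$ be the differential entropy of $X+s\zeta$ minus that of $s\zeta$. Then
\[
0\le s\mathcal H(X)\le\frac{sp}2\log\Big(1+\frac1{ps^2}\Big)\le\frac{\sqrt p}2.
\]
Given a coupled point $X'$, put $X^\theta=X+\theta(X'-X)$ and $Y^\theta=X^\theta+s\zeta$. The log-density of $Y^\theta$ has gradient $-\E[\zeta|Y^\theta]/s$. So for every $R>0$, by Jensen's inequality,
\[
s\frac{d}{d\theta}\mathcal H(X^\theta)=\E\ip{\E[\zeta|Y^\theta]}{X'-X}\le R\,\E\|X'-X\|+2\E(\|\zeta\|-R)_+ .
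\]
The last term is negligible for $R=\sqrt p+C\sqrt{\log n}$. The $b$th mutual information equals $\mathcal H(X_b|\mathcal F_b)-\mathcal H(X_b|\mathcal F_{b+1})$. Apply the last display conditionally on $\mathcal F_{b+1}$ to replace $X_b$ by $X_{b+1}$ in the second term, and telescope.
\end{Proof}

\section{Online Gradient-Free Method with Partly Shared Probes}

\subsection{The Oracle}
Suppose that agent $j$ holds a vector $g_j\in\mathbb B$ and can measure one inner product with it. We wish to estimate the projection $g$ of $\frac1N\sum_jg_j$ on a given subspace. Put $\nu=N^{-1/2}$ and $\vartheta=C\nu\sqrt{\log n}$. Let $\varphi$ be the convolution of $t\mapsto\operatorname{sign}(t)(|t|-\vartheta)_+$ with $\mathcal N(0,\nu^2)$. For an even integer $L$ of order $C\log n$, let $\epsilon_l=\cos\frac{(2l-1)\pi}{2L}$, $1\le l\le L$. Let $\lambda_l$ be the value at zero of the $l$th Lagrange polynomial for these nodes, and put $\epsilon_0=0$.

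Draw $l$ uniformly from $\{0,\ldots,L\}$, and draw independent standard Gaussian vectors $u,\zeta_1,\ldots,\zeta_N$ in the subspace. Agent $j$ measures $y_j=\ip{g_j}{u_j}$, where $u_j=u+\epsilon_l\zeta_j$. With $\bar y=\frac1N\sum_jy_j$, the output is
\begin{equation}\label{eq:oracle}
\hat g=(L+1)\times\begin{cases}(\bar y-\varphi(\bar y))\,u,&l=0,\\[1mm]
\dfrac{\lambda_l}{\epsilon_l}\displaystyle\sum_{j=1}^N\big(\varphi(\bar y)-\varphi(\bar y-y_j/N)\big)\zeta_j,&l\ge1.\end{cases}
\end{equation}
The first line estimates a small gradient from the common direction. The second estimates a large gradient from the private directions, and is almost zero when $g$ is small.

\begin{Lemma}\label{lem:oracle}
For every unit vector $e$ and every $d\ge2$,
\begin{enumerate}
\item $\|\E\hat g-g\|\le\eps$;
\item $\E\ip{\hat g}{e}^2\lesssim\ip{g}{e}^2+\nu\|g\|+\eps$;
\item $(\E|\ip{\hat g}{e}|^d)^{1/d}\lesssim d$.
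\end{enumerate}
\end{Lemma}
\begin{Proof}
The proof is given in the Appendix.
\end{Proof}

\subsection{Reduction to a Known Prior}\label{sec:reduction}
Cut time into batches of $D$ steps, padding the last batch with zero functions. Each agent floods the difference of its two values through the graph. The data of batch $b$ thus reach everyone before batch $b+2$ begins. Odd and even batches are run separately, each class using only its own past. All agents make the same decision, so they have the same regret $\mathbf R$.

Fix large constants $C_1\ll C_2\ll C_3$. Restrict decisions to a finite net of $\Omega$ and probes to a finite net of $2\mathbb B$, and round the differences to a grid, all with mesh $n^{-C_3}$. There are then finitely many deterministic strategies. Suppose that, for every finitely supported prior on objective sequences, some randomized strategy satisfies
\begin{equation}\label{eq:bayes}
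\E[\mathbf R-\Gamma(1+\omega_T)]\le0 .
\end{equation}
The payoff vectors of all objective sequences form a bounded subset of a finite-dimensional space. The minimax theorem, applied to its closed convex hull, gives one randomized strategy with $\E\mathbf R\le\Gamma(1+\omega_T)$ for every sequence. That strategy is our algorithm. It remains to achieve \eqref{eq:bayes} for a known prior.

\subsection{The Rule for One Batch}
Fix a batch $\mathcal I$ that starts at $t_0$. Until Step~2 of the proof of Theorem~\ref{thm:upper}, expectations are conditional on the past of its class. Let $F_t=f^t/N$ and $\Omega'=(1-\frac1n)\Omega$, and define
\[
h(x)=n^{C_1}\dist(x,\Omega'),\qquad \Phi(x)=\sum_{t\in\mathcal I}\big(F_t(x)-F_t(x_t^\star)+h(x)\big).
\]
Each summand is convex and nonnegative on $\R^p$. Put
\[
X=(1-\tfrac1n)x^\star_{t_0},\qquad m=\E X,\qquad z=X-m,\qquad r=\E\Phi(m)\le2D .
\]
If $r\le1/n$, the agents play $m$, rounded to the net, and incur regret at most $2N/n$. From now on let $r>1/n$. The agents will sample around $m$ from a Gaussian law whose shape $B$ we now choose.

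Let $a_k=(3/2)^kn^{-C_1-4}$, and let $K\lesssim1$ be the least index with $a_K>4$. Let $\psi_0,\ldots,\psi_K$ be the piecewise linear functions on $[a_0,a_K]$ with $\psi_k(a_l)=\mathbf 1_{k=l}$. For symmetric $B$ with $a_0I\preceq B\preceq4I$, define
\begin{gather*}
\|y\|_k=\|\min(I,a_kB^{-1})y\|,\qquad
\eta(y)=\sum_{k=0}^K\frac{a_k\psi_k(B)B^{-1}y}{\|y\|_k},\qquad v=B^{-1}z,\\
S=\tfrac12\E[v\,\eta(z)^\top+\eta(z)v^\top],\qquad H=\E[B\nabla\Phi(x)\xi^\top],\qquad x=m+B\xi .
\end{gather*}
Here $\xi$ is an independent standard Gaussian vector, functions of $B$ act on its eigenvalues, and $0/0=0$. The definitions give
\begin{equation}\label{eq:norms}
\|y\|_k\le\|y\|_{k+1}\le\tfrac32\|y\|_k,\qquad \|y\|_k\le\min\{\|y\|,a_k\|B^{-1}y\|\}.
\end{equation}
Each summand of $\eta$ has norm at most $3/2$. Since $\sum_k\psi_k=1$, we also have $\tr S\ge\E\|v\|$. Let $\kappa$ be the largest eigenvalue of $S$.

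\begin{Lemma}\label{lem:shape}
There is such a matrix $B$ for which $\tr H=r/2$, $\tr(HS)\ge r\kappa/4$ and $D\,\E h(x)\le r/2$.
\end{Lemma}
\begin{Proof}
Both $S$ and $H$ are symmetric and continuous in $B$, the latter by Lemma~\ref{lem:gauss}-1). For $R\succeq0$ with $\tr R=1$, put $V=\frac r4(I/p+R)-H$. Map $(B,R)$ to the set of pairs $(B',R')$ in which $B'$ is $B+V$ with its eigenvalues clipped to $[a_0,4]$, and $R'\succeq0$ has trace one and $\tr(R'S)=\kappa$. Kakutani's theorem gives a fixed point. There $B$ and $V$ have a common eigenbasis. A negative eigenvalue of $V$ requires the eigenvalue $a_0$ of $B$, and a positive one requires the eigenvalue $4$.

If $Be=a_0e$ for a unit vector $e$, then $e^\top He\le a_0D(1+n^{C_1})<r/(4p)$, so $e^\top Ve>0$. Hence $V\succeq0$ and $\tr H\le r/2$. Lemma~\ref{lem:gauss}-1), applied separately to the $F_t$ and to $h$, gives $D\,\E h(x)\le\tr H\le r/2\le D$. Also $\E h(x)\ge\E\|B\xi\|-2\ge\sqrt{2/\pi}\,\|B\|-2$. Therefore $\|B\|<4$, and so $V=0$. The claims follow because $\tr S\ge0$.
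\end{Proof}

Fix this $B$. For $0\le k<K$, let $P_k$ be its spectral projection for $[a_k,a_{k+1})$, and write $P_{\ge k}$ and $P_{>k}$ for the corresponding sums. \emph{At each step $t\in\mathcal I$, independently, the agents draw a standard Gaussian $\xi_t$ and a uniform index $k_t$. They play $x_t=m+B\xi_t$, and run the oracle on the range of $P_{k_t}$ with probes $x_t+\mu u_j$, where $\mu=n^{-C_2}$.} Decisions and probes are moved to the nearest points of their nets. Since $h\ge\dist(\cdot,\Omega)$, the expected regret in the batch is at most $N\E\Phi(x)+\eps$.

Let $\hat g_t$ be the output of \eqref{eq:oracle} for $g_j=\nabla f^t_j(x_t)$. Let $\hat g'_t$ be the output computed from the observed difference quotients, clipped to $[-\|u_j\|,\|u_j\|]$. If $x_t\notin\Omega$, then $h(x_t)\ge n^{C_1-2}$, so this event has negligible probability. The output is Lipschitz in $(y_j)$ with constant $\lesssim\|u\|+\sum_j\|\zeta_j\|$. Lemma~\ref{lem:gauss}-3) and the Cauchy--Schwarz inequality therefore give
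\begin{equation}\label{eq:impl}
\E\big[\|\hat g_t'-\hat g_t\|(1+\|\xi_t\|)\big]\le\eps .
\end{equation}

\section{Performance Analysis via Dynamic Regret}
We show that a batch with large regret reveals information about $X$. For this we build a statistic whose mean at $z$ differs from its mean at an independent copy of $z$, and whose increments have small variance. We begin with three properties of $B$.

\begin{Lemma}\label{lem:geom}
For every $k$ and every $g$ in the range of $P_k$,
\[
\E\|z\|_k\le p\kappa a_k,\qquad \E\frac{\ip gz^2}{\|z\|_k}\le5\kappa a_k\|g\|^2 .
\]
Moreover, $\sum_{t\in\mathcal I}\E\|B\nabla F_t(x)\|\le15r$.
\end{Lemma}
\begin{Proof}
The first bound follows from \eqref{eq:norms} and $\E\|v\|\le\tr S\le p\kappa$. For the second, put $\beta_k=a_k/\|z\|_k$ and $\Sigma=\E[\beta_kP_kvv^\top P_k]$. For a unit vector $e$ in the range of $P_k$,
\[
\ip e{\eta(z)}=\beta_k\ip ev+(\beta_{k+1}-\beta_k)\ip{\psi_{k+1}(B)e}{v},
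\]
and $0\le\beta_{k+1}-\beta_k\le\beta_k/2$ by \eqref{eq:norms}. The Cauchy--Schwarz inequality gives $\kappa\ge e^\top Se\ge e^\top\Sigma e-\|\Sigma\|/2$. Thus $\|\Sigma\|\le2\kappa$. The quantity to be bounded is $(Bg)^\top\Sigma Bg/a_k$, and $\|Bg\|\le\frac32a_k\|g\|$.

For the last bound, apply Lemma~\ref{lem:gauss}-2) to each summand of $\Phi$ and to $h$, and subtract gradients. By Lemmas~\ref{lem:gauss}-1) and~\ref{lem:shape}, $\E\Phi(x)\le3r/2$. The summands of $\Phi$ thus contribute at most $7\cdot\frac32r+\frac12r$, and the $D$ copies of $h$ at most $8\cdot\frac12r$.
\end{Proof}

For $\tau\in(0,1]$ and $y\in\R^p$, define $\tilde\xi_t=(1,\xi_t)\in\R^{p+1}$ and
\begin{align*}
Z_k(y)&=P_ky\,\big(1,\ \tau P_{\ge k}\eta(y)\big)^\top+\tau P_kB\eta(y)\,\big(0,\ P_{>k}B^{-1}y\big)^\top,\\
\hat\Psi(y)&=K\sum_{t\in\mathcal I}\ip{\hat g_t}{Z_{k_t}(y)\tilde\xi_t}.
\end{align*}

\begin{Lemma}\label{lem:signal}
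Let $z^\circ$ be a copy of $z$ that is independent of everything else. For some $\tau$ that depends only on $n$ and satisfies $1/\tau\lesssim1$,
\[
\E\hat\Psi(z^\circ)-\E\hat\Psi(z)\ge\tfrac14\E\Phi(x)+\tfrac14\tau r\kappa-\E\Phi(X)-\eps .
\]
\end{Lemma}
\begin{Proof}
The matrix $H_t=\E_\xi[B\nabla F_t(x)\xi^\top]$ is symmetric. Splitting it into blocks and transposing those on one side of the diagonal gives
\[
(B^{-1}y)^\top H_t\eta=\sum_k\Big((P_kB^{-1}y)^\top H_tP_{\ge k}\eta+(P_k\eta)^\top H_tP_{>k}B^{-1}y\Big).
\]
By Lemma~\ref{lem:oracle}-1), the mean of $\hat\Psi(y)$ given the objectives is therefore, for $\|y\|\le2$ and up to a negligible error,
\[
\sum_{t\in\mathcal I}\E_\xi\big[\ip{\nabla F_t(x)}{y}(1+\tau\ip\xi{\eta(y)})\big].
\]
Let $\Psi(y)$ be this expression with $\Phi$ in place of $\sum_tF_t$. As $h$ is deterministic, it suffices to bound $\E\Psi(z^\circ)-\E\Psi(z)$. Since $\E z=0$, we have $\E\Psi(z^\circ)=\tau\tr(HS)\ge\tau r\kappa/4$.

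Now put
\[
Q=\ip{\nabla\Phi(x)}{x-X}+\Phi(X),\qquad Q'=\ip{\nabla\Phi(x)}{x-m}+\Phi(m).
\]
By convexity both are at least $\Phi(x)\ge0$. Also $\E Q\ge\E\Phi(x)\ge r$ and $\E Q'=3r/2$. From $\ip{\nabla\Phi(x)}{z}=Q'-Q+\Phi(X)-\Phi(m)$ we get
\[
\E\Psi(z)=\tfrac r2-\E Q+\E\Phi(X)+\tau\,\E\big[(Q'-Q)\ip\xi{\eta(z)}\big].
\]
Given $z$, the variable $\ip\xi{\eta(z)}$ is Gaussian with variance $\lesssim1$. The nonnegative variables $Q,Q'$ have second moments polynomial in $n$, and $\E Q>1/n$. Truncating the Gaussian at $C\sqrt{\log n}$ standard deviations shows that the last expectation is $\lesssim\E Q$. Choose $\tau$ so that the last term is at most $\E Q/4$. Then $\E\Psi(z)\le-\E Q/4+\E\Phi(X)$.
\end{Proof}

The transposition above pairs each estimated block of the gradient only with directions that are sampled at least as widely. This is what keeps the variance small. Put
\[
\Lambda_0=D\sqrt p+\nu p^{3/2}.
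\]

\begin{Lemma}\label{lem:var}
Each $Z_k$ is Lipschitz in the Frobenius norm, with constant $\lesssim1$. Let $(z_1,z_2)$ be independent of the objectives and of the agents' draws, with both marginals distributed as $z$. Suppose that for each unit vector $e$ we have $|\ip e{z_1-z_2}|\lesssim s$ outside an event of negligible probability. Then
\[
\E\big(\hat\Psi(z_1)-\hat\Psi(z_2)\big)^2\lesssim s\,r\kappa\Lambda_0+\eps .
\]
\end{Lemma}
\begin{Proof}
Only the summands of $\eta$ with index $l\ge k$ contribute to $P_{\ge k}\eta$, and only $l\in\{k,k+1\}$ contribute to $P_k\eta$. So $Z_k(y)$ is the sum of the linear term $P_ky\,(1,0)^\top$ and $\mathcal O(K)$ terms of the form
\[
G(y)=Uy\,(Vy)^\top/\|y\|_l,\qquad l\ge k,
\]
where the matrices $U,V$ satisfy $U=P_kUP_k$, $\|U\|\le1$ and $\|Vy\|\le\frac32\|y\|_l$. The unit-size factor obeys
\[
\Big\|\frac{Vy}{\|y\|_l}-\frac{Vy'}{\|y'\|_l}\Big\|\le3\min\Big\{1,\frac{\|y-y'\|}{\|y\|_k}\Big\}.
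\]
As $\|Uy\|\le\frac32\|y\|_k$, this proves the Lipschitz claim. For any vector $g$, with $g'=U^\top g$, it also gives
\[
\|(G(z_1)-G(z_2))^\top g\|^2\le C\ip{g'}{z_1-z_2}^2+C\|z_1-z_2\|\frac{\ip{g'}{z_1}^2}{\|z_1\|_k}.
\]
Outside a negligible event, $\|z_1-z_2\|\lesssim s\sqrt p$ and the first term is $\lesssim s\|g\|(|\ip{g'}{z_1}|+|\ip{g'}{z_2}|)$. Lemma~\ref{lem:geom} and the Cauchy--Schwarz inequality give $\E|\ip{g'}z|\le C\sqrt p\,\kappa a_k\|g\|$. The linear term is bounded in the same way. Hence $\Delta_k=Z_k(z_1)-Z_k(z_2)$ satisfies, for $\|g\|\le1$,
\begin{equation}\label{eq:incr}
\E\|\Delta_k^\top g\|^2\lesssim s\sqrt p\,\kappa a_k\|g\|^2+\eps,\qquad \E\|\Delta_k\|_F^2\lesssim sp^{3/2}\kappa a_k+\eps .
\end{equation}
The second bound is the first summed over a basis.

Write $g_{tk}=P_k\nabla F_t(x_t)$. Given the objectives and $(z_1,z_2)$, the $D$ summands of $\hat\Psi(z_1)-\hat\Psi(z_2)$ are independent. Bounding the squared mean and the variance by Lemma~\ref{lem:oracle}, we find
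\[
\E\big(\hat\Psi(z_1)-\hat\Psi(z_2)\big)^2\lesssim\sum_{t,k}\E\Big[D\ip{g_{tk}}{\Delta_k\tilde\xi_t}^2+\nu\|g_{tk}\|\,\|\Delta_k\tilde\xi_t\|^2\Big]+\eps .
\]
The matrix $\Delta_k$ has rank at most four and is independent of $\xi_t$. So the projection of $\tilde\xi_t$ on its row space has norm $\lesssim1$ outside a negligible event. The bracket is then $\lesssim D\|\Delta_k^\top g_{tk}\|^2+\nu\|g_{tk}\|\|\Delta_k\|_F^2$. Integrate over $(z_1,z_2)$ using \eqref{eq:incr} and $\|g_{tk}\|\le1$. The result is $\lesssim s\kappa\Lambda_0\sum_{t,k}a_k\E\|g_{tk}\|+\eps$, and this sum is at most $15Kr$ by Lemma~\ref{lem:geom}.
\end{Proof}

We can now prove the upper bound.

\begin{Theorem}\label{thm:upper}
Under Assumptions~\ref{as:f} and~\ref{as:g}, there is an algorithm, not depending on $\omega_T$, such that every agent $i$ has
\[
\E[\mathbf R_i(T)]\le C(\log n)^C\big(\sqrt N\,p^2+NDp\big)(1+\omega_T).
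\]
\end{Theorem}
\begin{Proof}
By Section~\ref{sec:reduction} it suffices to treat a known prior.

\textbf{Step 1}. Regret and information in one batch:

Let $J=\lceil3\log_2n\rceil$ and $s_l=2^{l-J}$ for $0\le l\le J$. Let $W$ be an independent Brownian motion in $\R^p$, put $Y_l=z+W(s_l^2)$, and put $Y_{J+1}=0$. Then $z,Y_0,\ldots,Y_{J+1}$ is a Markov chain. Let $O$ consist of the draws and rounded observations of the batch, and let
\[
\mathrm I_l=\mathrm I(Y_l;O)=\mathrm I(Y_l,Y_{l+1};O).
\]
Write $\E^\circ$ for expectation under the law that makes $(z,W)$ independent of the objectives and the draws.

Let $\hat\Psi_l$ be $\hat\Psi(z)$ with each $Z_k(z)$ replaced by $\E[Z_k(z)|Y_l]$, and let $\delta_l=\hat\Psi_{l+1}-\hat\Psi_l$. We have $\E\hat\Psi_{J+1}=\E\hat\Psi(z^\circ)$. The Lipschitz property gives $\E|\hat\Psi_0-\hat\Psi(z)|\lesssim Ds_0\sqrt p\le1/n$. Hence
\begin{equation}\label{eq:chain}
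\E\hat\Psi(z^\circ)-\E\hat\Psi(z)-\sum_{l=0}^J\E\delta_l\lesssim1/n .
\end{equation}

Under $\E^\circ$, the $\delta_l$ are reverse martingale differences. So $\E^\circ\delta_l=0$, and $\E^\circ\delta_l^2$ is at most $\frac12\E(\hat\Psi(z_1)-\hat\Psi(z_2))^2$, where $z_1,z_2$ are conditionally independent copies of $z$ given $Y_{l+1}$. For $l<J$, the vector $z_1-z_2$ is a difference of two vectors with law $\mathcal N(0,s_{l+1}^2I)$. For $l=J$ its norm is at most $2$. Thus Lemma~\ref{lem:var} applies, and
\begin{equation}\label{eq:deltavar}
\E^\circ\delta_l^2\lesssim s_lr\kappa\Lambda_0+\eps .
\end{equation}

We also need a tail bound. By the Lipschitz property and Jensen's inequality, the Frobenius norm of $\E[Z_k(z)|Y_{l+1}]-\E[Z_k(z)|Y_l]$ has $L^d$ norm $\lesssim s_l\sqrt{pd}$. Under both laws, the draws are independent of the objectives and $(z,W)$. Lemma~\ref{lem:oracle}-3) therefore bounds the $L^d$ norm of $\delta_l$ by $\lesssim d^2s_lD\sqrt p$ under both. Take $d=C\log n$ and $\Lambda=C'(\log n)^{C'}\Lambda_0$ with $C'$ large. Then clipping $\delta_l$ to $[-\Lambda s_l,\Lambda s_l]$ changes it negligibly in $L^1$. By \eqref{eq:impl}, so does replacing $\hat g_t$ with $\hat g_t'$, and this makes it a function of $(O,Y_l,Y_{l+1})$.

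For any such function $G$ with $|G|\le1$, the Donsker--Varadhan inequality gives
\[
\E G\le\mathrm I_l+\log\E^\circ e^G\le\mathrm I_l+\E^\circ[G+G^2].
\]
Applying it to the modified $\delta_l/(\Lambda s_l)$ yields
\[
\E\delta_l\le\Lambda s_l\mathrm I_l+\frac{\E^\circ\delta_l^2}{\Lambda s_l}+\eps .
\]
By \eqref{eq:deltavar}, the middle terms sum to at most $\tau r\kappa/4+\eps$ when $C'$ is large. Combining this with \eqref{eq:chain} and Lemma~\ref{lem:signal}, the terms in $\kappa$ cancel, and
\begin{equation}\label{eq:batch}
\E\Phi(x)\lesssim\E\Phi(X)+\Lambda_0\sum_{l=0}^Js_l\mathrm I_l+1/n .
\end{equation}

\textbf{Step 2}. Summation over batches:

Take total expectations and sum \eqref{eq:batch}. Batches with $r\le1/n$ add at most $2N$ to the regret. The terms $\Phi(X)\le\sum_{t\in\mathcal I}\|X-x_t^\star\|$ sum to at most $D\omega_T+1$. Within each parity class, the points $X$ have path length at most $\omega_T$. By Lemma~\ref{lem:budget}, for each $l$ the terms $s_l\mathrm I_l$ have expected sum $\lesssim\sqrt p\,(1+\E\omega_T)$. Hence
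\[
\E\mathbf R\lesssim N\Lambda_0\sqrt p\,(1+\E\omega_T)=(NDp+\sqrt Np^2)(1+\E\omega_T),
\]
which is \eqref{eq:bayes}.
\end{Proof}

For short horizons, a standard method is better.

\begin{Lemma}\label{lem:ogd}
Under Assumptions~\ref{as:f} and~\ref{as:g}, $\mathbf R^\star(T,\omega)\le C(\sqrt{Np}+N\sqrt D)\sqrt{T(1+\omega)}$.
\end{Lemma}
\begin{Proof}
We may assume $D(1+\omega)\le T$, since the regret is at most $2NT$. In each parity class keep a point $\bar x\in\Omega'$. Play $x_t=\bar x+n^{-4}\xi_t$, projected on $\Omega$, and probe along independent standard Gaussian directions $\zeta_{tj}$. By Lemma~\ref{lem:gauss}-3), the agents obtain, with negligible error,
\[
G=\frac1N\sum_{t\in\mathcal I}\sum_j\ip{\nabla f_j^t(x_t)}{\zeta_{tj}}\zeta_{tj}.
\]
Its conditional mean is $\sum_t\nabla F_t(x_t)$, and $\E\|G\|^2\le D^2+(p+2)D/N$. Projected gradient descent on $\Omega'$ with step $\gamma$ satisfies $\sum\ip G{\bar x-X}\le2(1+\omega)/\gamma+\frac\gamma2\sum\|G\|^2$, where the sums run over the class \cite{Zinkevich}. So the regret divided by $N$ is at most $C((1+\omega)/\gamma+\gamma T(D+p/N)+D\omega+1)$. Optimize over $\gamma$.
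\end{Proof}

\section{A Matching Lower Bound}
In this section $\Omega=\mathbb B$. Until Theorem~\ref{thm:lower}, $p$ is large, $N\le c_0p$, and we consider $T_0$ steps, where
\begin{equation}\label{eq:range}
T_0\le c_2p^3/\log^3p,\qquad\text{and either } T_0\ge p^2\text{ or }N=1 .
\end{equation}
Put $\epsilon=c_1\min\{1,\sqrt{p/(T_0\log p)}\}$ and $q=\lfloor p/2\rfloor$. The constants $c_0,c_1$ are small, and $c_2$ is chosen small after them.

\subsection{The Hard Instance}
Draw $w\in\R^p$ with uniform direction $\hat w$ and independent length given by $(p-q)\|w\|^2\sim\chi^2_{p-q}$. Given $w$, draw $A\in\R^{q\times p}$ with independent rows $\mathcal N(0,(I-\hat w\hat w^\top)/q)$. By rotation invariance, given $A$, the vector $w$ is centered Gaussian on $\ker A$ with covariance $I/(p-q)$. Call $(A,w)$ \emph{regular} if $\|A\|\le3$ and $\frac12\le\|w\|\le2$. This fails with probability at most $e^{-cp}$.

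At each step draw fresh independent variables $\gamma\sim\mathcal N(0,I_q)$, $b_j\sim\mathcal N(0,I_p/p)$, $\alpha_j$ uniform on $[1,2]$, and $o_j$ uniform on a very long interval. Set
\begin{equation}\label{eq:hard}
\ell(x)=\frac{\ip\gamma{Ax}}{\sqrt p}+\epsilon\Big(\frac12-\ip wx\Big),\qquad
f_j(x)=\frac{\alpha_j}{\sqrt N}|\ell(x)|+\ip{b_j-\bar b}{x}+o_j,
\end{equation}
where $\bar b$ is the mean of the $b_j$. The linear terms cancel in the sum. So the point $w/(2\|w\|^2)$ minimizes every global objective, and playing $x$ costs at least $\sqrt N|\ell(x)|$ more. The signal $\epsilon\ip wx$ is hidden by noise that can be avoided only by learning $A$.

We grant all data to one deterministic observer, who selects all pairs $x_j\ne\tilde x_j$. As the range of $o_j$ grows, the values $f_j(x_j)$ become independent of everything else, up to an arbitrarily small error in total variation. It thus suffices to consider the difference quotients. Let $U$ be the matrix with rows $u_j=(\tilde x_j-x_j)/\|\tilde x_j-x_j\|$. The vector of quotients is
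\[
\theta+\mathcal N\Big(0,\frac{I-UU^\top/N}{p}\Big),\qquad
\theta_j=\frac{\alpha_j}{\sqrt N}\cdot\frac{|\ell(\tilde x_j)|-|\ell(x_j)|}{\|\tilde x_j-x_j\|}.
\]
The matrix $UU^\top/N$ has trace one. If $\beta$ is a top unit eigenvector, then $I-UU^\top/N\succeq\frac12(I-\beta\beta^\top)$. The quotients can therefore be simulated, by adding independent noise, from
\[
Y=(Y',Y''),\qquad Y'=\ip\beta\theta,\qquad Y''=\sqrt{2p}\,\theta+\zeta,\qquad\zeta\sim\mathcal N(0,I_N).
\]
We give the observer $Y$, omitting $Y''$ when $N=1$, and denote its whole record by $\mathcal Y$.

Let $E_t$ be the span of the $2N$ points queried at step $t$. Almost surely $A$ is injective on $E_t$, and then $Y$ has a Lebesgue density. This follows by induction, because earlier observations with densities leave the posterior of $A$ absolutely continuous with respect to its prior.

\subsection{What the Agents Can Learn}
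First, one step reveals little about $\gamma$, however many agents there are.

\begin{Lemma}\label{lem:step}
Fix a regular $(A,w)$ and the past. Let $g=\gamma/\|\gamma\|$, let $g'$ be a conditionally independent copy of $g$ given $Y$, and let $\varrho=\ip g{g'}$. Then
\[
\E\|\E[\gamma|Y]\|^2\le C\log p,\qquad \E\varrho^2\le\frac1q+\frac{C\log^2p}{p^2},\qquad \E\varrho^8\le\frac{C\log^4p}{p^4}.
\]
\end{Lemma}
\begin{Proof}
Let $j_*$ maximize $|\beta_j\theta_j|/\alpha_j$, and call the maximum $\tau_*$. Both depend only on $\gamma$. Condition on $\gamma$ and $(\alpha_j)_{j\ne j_*}$. Then $Y'$ is uniform on an interval of length $\tau_*$, it determines $\alpha_{j_*}$, and $|Y'|\le2N\tau_*$.

The number $\tau_*$ is the absolute value of one of the $2N$ Gaussian variables
\[
\beta_j\big(\ell(\tilde x_j)\pm\ell(x_j)\big)\big/\big(\sqrt N\|\tilde x_j-x_j\|\big).
\]
Discard those that vanish identically, and let $\varsigma_i$ be the $L^2$ norms of the rest. With probability $1-p^{-11}$, each has absolute value in $[p^{-13}\varsigma_i,p\varsigma_i]$. Let $\mathbb Q$ be the law under which $Y''$ is standard Gaussian and $Y'$ is independently uniform on $[-2Np\varsigma_i,2Np\varsigma_i]$ for a uniform index $i$. On the event above, the conditional density of $Y$ relative to $\mathbb Q$ is at most
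\[
8N^2p^{14}\exp\big(\sqrt{2p}\,\ip\theta\zeta+p\|\theta\|^2\big).
\]
The exponential is absent if $N=1$. Otherwise $\epsilon^2p\le1$ by \eqref{eq:range}, so $p\|\theta\|^2\le\frac{4p}N\sum_j\ip{\nabla\ell}{u_j}^2\le C\log p$ with probability $1-p^{-11}$. The density is thus at most $p^C$ with probability $1-p^{-10}$. Consequently, for every event $\mathcal A$ determined by $(\gamma,Y)$,
\begin{equation}\label{eq:change}
\mathbb P(\mathcal A)\le p^C\,(\mathbb P_\gamma\otimes\mathbb Q)(\mathcal A)+p^{-10}.
\end{equation}

Let a unit vector $e$ and a traceless symmetric matrix $M$ with $\|M\|_F=1$ be functions of $Y$, possibly randomized. Gaussian tails, the Hanson--Wright inequality and \eqref{eq:change} show that, with probability $1-2p^{-10}$,
\[
\ip\gamma e^2\le C\log p,\qquad|g^\top Mg|\le C(\log p)/p,\qquad\|\gamma\|^2\ge q/2 .
\]
Taking $e$ along $\E[\gamma|Y]$ and using Jensen's inequality gives the first claim. Taking $e=g'$ gives the third. Finally, $\E\varrho^2=1/q+\E\|\E[gg^\top|Y]-I/q\|_F^2$, and taking $M$ along this last matrix gives the second.
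\end{Proof}

\begin{Lemma}\label{lem:infoA}
$\mathrm I(A;\mathcal Y\mid w)\le CT_0(\log p)^3/p$.
\end{Lemma}
\begin{Proof}
For a unit vector $e\in\R^q$, let $\mathbb P^e$ be the experiment in which each $\gamma$ keeps the law of its norm but has a uniform direction in $e^\perp$. If $e$ is the $i$th basis vector, this experiment does not involve row $A_i$. The rows are independent given $w$, so
\[
\mathrm I(A;\mathcal Y|w)\le\sum_{i=1}^q\mathrm I(A_i;\mathcal Y|A_{-i},w)\le\sum_{i=1}^q\E\KL(\mathbb P_{\mathcal Y}\|\mathbb P^{e_i}_{\mathcal Y}),
\]
where the laws on the right are conditional on $(A,w)$. The prior is invariant under left rotations of $A$, so $e_i$ may be replaced by a uniform unit vector $e$. By the chain rule, it suffices to show that one step has expected divergence at most $C(\log p)^3/p^2$.

Fix $(A,w)$ and the past. The observation depends on $\gamma$ only through its projection $G$ on $AE_t$. Let $a$ be the projection of $e$ on that subspace. Under $\mathbb P^e$, $\gamma$ is a standard Gaussian vector of $e^\perp$ reweighted by $\|\gamma\|/\E\chi_{q-1}$. Before reweighting, $G$ has covariance $I-aa^\top$ and is independent of at least $q-2N-1$ other coordinates. Hence the likelihood ratio $\mathcal L$ of $G$ satisfies
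\[
-\log\mathcal L\le\log2+\frac{\ip aG^2}{2(1-\|a\|^2)} .
\]
Here $\|a\|^2\le\frac12$ with probability $1-e^{-cp}$, and $\E(1-\|a\|^2)^{-2}\le C$. So the divergence, averaged over $e$, is always at most $C$. This disposes of irregular $(A,w)$. We also get $\E(-\log\mathcal L-\lambda)_+\le p^{-2}$ for $\lambda=C\log p$.

Let $(A,w)$ be regular, and let $\bar{\mathcal L}=\E[\mathcal L|Y]$ be the likelihood ratio of $Y$. For $x>0$,
\[
x-1-\log x\le(1+\lambda)(x-1)^2+(-\log x-\lambda)_+ .
\]
By Jensen's inequality, the averaged divergence is at most $(1+\lambda)(\E\bar{\mathcal L}^2-1)+p^{-2}$.

Now $\bar{\mathcal L}$ is the average, over the unit sphere of $e^\perp$, of the posterior density of $g$. Two independent points on a random great subsphere have a rotation invariant joint law, and their inner product has density proportional to $(1-t^2)^{(q-4)/2}$. For two independent points on the whole sphere the exponent is $(q-3)/2$. Therefore
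\[
\E\bar{\mathcal L}^2=c_q\,\E(1-\varrho^2)^{-1/2}.
\]
The constant $1/c_q$ is the same expectation for independent points, so $1/c_q\ge1+1/(2q)$. Using $(1-x)^{-1/2}\le1+x/2+x^2(1-x)^{-1/2}$, we obtain
\[
\E\bar{\mathcal L}^2-1\le\tfrac12\big(\E\varrho^2-\tfrac1q\big)+\big(\E\varrho^8\cdot\E(1-\varrho^2)^{-1}\big)^{1/2}.
\]
A conditional copy of $\gamma$ is still standard Gaussian on the orthogonal complement of $AE_t+\R\gamma$, which gives $\E(1-\varrho^2)^{-1}\le C$. By Lemma~\ref{lem:step}, the right side is at most $C(\log p)^2/p^2$.
\end{Proof}

\begin{Lemma}\label{lem:hidden}
Every function $x$ of $\mathcal Y$ with values in $\mathbb B$ satisfies $\E\ip wx\le1/4$.
\end{Lemma}
\begin{Proof}
For the analysis, we collect the low-noise directions that the observer finds. Start with $\mathcal B=\{0\}$. Before the observation at step $t$, take a $\frac1{12}$-net of the unit sphere of $P_{\mathcal B^\perp}E_t$, with at most $25^{2N}$ points and determined by that subspace. If a net point $b$ has $\dist(Ab,A\mathcal B)\le\frac12$, add it to $\mathcal B$ and repeat. \emph{Halt} the experiment when $\dim\mathcal B$ reaches $k=\lfloor c_1p\rfloor$. If $\|A\|>3$, halt at once. At each step $t$ before halting, the current space $\mathcal B_t$ depends only on $A$ and the past, and the net property gives
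\begin{equation}\label{eq:greedy}
\|P_{\mathcal B_t^\perp}y\|\le4\dist(Ay,A\mathcal B_t)\le4\|Ay\|\qquad(y\in E_t).
\end{equation}

\textbf{Step 1}. The vector $w$ stays hidden until halting:

Let $\sigma_t$ be the gradient in $w$ of the log-likelihood of step $t$. Choose a basis $(y_i)$ of $E_t$ with $(Ay_i)$ orthonormal. The observation is a randomized function of the numbers $\ip\gamma{Ay_i}-\epsilon\sqrt p\,\ip w{y_i}$. Hence
\[
\sigma_t=-\epsilon\sqrt p\,\sum_i\ip{\E[\gamma|Y]}{Ay_i}\,y_i\in E_t,\qquad\|A\sigma_t\|\le\epsilon\sqrt p\,\|\E[\gamma|Y]\|,
\]
where the conditioning includes $A$, $w$ and the past. Let $\sigma$ be the sum of the $\sigma_t$ before halting. Let $\Pi$ project on $\ker A\cap\mathcal B^\perp$ for the final $\mathcal B$. Then $\Pi\sigma=\Pi\sum_tP_{\mathcal B_t^\perp}\sigma_t$, and the summands are martingale differences. Irregular pairs contribute an exponentially small amount, so \eqref{eq:greedy} and Lemma~\ref{lem:step} give
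\[
\E\|\Pi\sigma\|^2\le CT_0\epsilon^2p\log p\le Cc_1^2p^2 .
\]
Given $A$ and the halted record, $\Pi$ is fixed, and the posterior log-density of $w$ has gradient $\sigma-(p-q)w$ along $\ker A$. Integration by parts shows that $\Pi w$ and $\Pi\sigma/(p-q)$ have the same conditional mean, and that
\[
(p-q)\E\|\Pi w\|^2=\E\operatorname{rank}\Pi+\E\ip w{\Pi\sigma}.
\]
Since $\operatorname{rank}\Pi\ge p-q-k$ and $\E\|w\|^2=1$, we get $\E\|w-\Pi w\|^2\le Cc_1$. It follows that
\begin{equation}\label{eq:hidden}
\E[\ip wx\mathbf 1_{\text{no halt}}]\le C\sqrt{c_1},\qquad\E\|P_{\mathcal B}w\|^2\le Cc_1 .
\end{equation}

\textbf{Step 2}. Halting is unlikely:

Let $\mathcal A$ be the event that $\dim\mathcal B$ reaches $k$ and $\|P_{\mathcal B}\hat w\|\le\frac12$. By \eqref{eq:hidden}, the halting probability is at most $\mathbb P(\mathcal A)+Cc_1+e^{-cp}$.

Suppose for the moment that $A$ and $\mathcal Y$ are independent given $w$. The record $\mathcal Y$ allows at most $(T_025^{2N})^k$ orthonormal sequences $b_1,\ldots,b_k$ of net points. Fix one with $\sum_i\ip{b_i}{\hat w}^2\le\frac14$. Its projections on $\hat w^\perp$ have Gram matrix at least $\frac34I$. The squared distances from $Ab_i$ to the span of its predecessors are therefore independent, and each dominates $\frac34\chi^2_{q-k}/q$. All are at most $\frac14$ with probability at most $e^{-cpk}$. Since $N\le c_0p$, a union bound gives $\mathcal A$ probability at most $e^{-cpk/2}$ under this law.

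Under the true law, data processing and Lemma~\ref{lem:infoA} then give
\[
\mathbb P(\mathcal A)\le\frac{\mathrm I(A;\mathcal Y|w)+\log2}{cpk/2}\le\frac{Cc_2}{c_1}.
\]
The contribution of halting to $\E\ip wx$ is at most the square root of its probability. Together with \eqref{eq:hidden}, this proves the lemma for small $c_1$ and $c_2$.
\end{Proof}

\subsection{The Minimax Regret}
\begin{Theorem}\label{thm:lower}
Let $\Omega=\mathbb B$ and $p\ge N$. On every digraph, and for all $T\ge1$ and $\omega\ge0$,
\[
\mathbf R^\star(T,\omega)\ge\frac{c}{\log^2(2p)}\min\Big\{NT,\ \sqrt{NpT(1+\omega)},\ \sqrt N\,p^2(1+\omega)\Big\}.
\]
\end{Theorem}
\begin{Proof}
Use $M=\min\{T,1+\lfloor\omega/2\rfloor\}$ independent blocks, each with a common minimizer, followed by zero functions. Then $\omega_T\le\omega$. If $p$ is bounded by a constant, let each block be one step in which all agents hold the first coordinate function with a common random sign. The regret is $NM$, which suffices.

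For large $p$ we may assume $N\le c_0p$, by giving zero functions to the remaining agents. Let each block have length $T_1=\min\{\lfloor T/M\rfloor,\lfloor c_2p^3/\log^3p\rfloor\}$. Form $d=\min\{N,\lceil p^2/T_1\rceil\}$ groups of $N'=\lfloor N/d\rfloor$ agents, giving zero functions to any left over. At each time-step, the groups receive $d$ consecutive steps of the instance \eqref{eq:hard} for $N'$ agents and $T_0=dT_1$ steps. The pair $(N',T_0)$ satisfies \eqref{eq:range}.

By Lemma~\ref{lem:hidden}, each decision $x$ has $\E\ell(x)\ge\epsilon/4$ for every fresh $\ell$, up to the arbitrarily small error due to the offsets. Except with probability $e^{-cp}$, the pair $(A,w)$ is regular and all functions in the block are $14$-Lipschitz. Condition on this event and divide the functions by $14$. Since $\E\ell(x)^2\le C$, the conditioning has an exponentially small effect. The expected regret of any agent in the block is therefore at least
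\[
c\,T_0\sqrt{N'}\,\epsilon\ge c'\min\big\{NT_1,\sqrt{NpT_1/\log p}\big\}.
\]
Here we used $N'd\ge N/2$, and the fact that $d=N$ whenever $\epsilon=c_1$. Multiplying by $M$ proves the theorem. Randomized algorithms are covered by conditioning on their random bits.
\end{Proof}

\begin{Corollary}\label{cor:minimax}
Let $\Omega=\mathbb B$, and let Assumptions~\ref{as:f} and~\ref{as:g} hold with $p\ge ND$. Up to factors polylogarithmic in $NpT$,
\[
\mathbf R^\star(T,\omega)\asymp\min\Big\{NT,\ \sqrt{NpT(1+\omega)},\ \sqrt N\,p^2(1+\omega)\Big\}.
\]
In particular, this holds on every strongly connected digraph when $p\ge N^2$.
\end{Corollary}
\begin{Proof}
If $p\ge ND$, then $NDp\le p^2$ and $N\sqrt D\le\sqrt{Np}$. Combine Theorem~\ref{thm:upper}, Lemma~\ref{lem:ogd}, the trivial bound $2NT$ and Theorem~\ref{thm:lower}.
\end{Proof}

\begin{Remark}\label{rem:sync}
Suppose that all agents always evaluate the same pair of points. On identical local objectives they act as one agent. Theorem~\ref{thm:lower} with $N=1$ then forces regret $\tilde\Omega(Np^2(1+\omega))$ for $T\ge p^3(1+\omega)$. So the probes must differ between agents, as they do in \eqref{eq:oracle}, to gain the factor $\sqrt N$.
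\end{Remark}

\begin{Remark}
The algorithm of Theorem~\ref{thm:upper} sends at most $N$ numbers of $\mathcal O(\log n)$ bits per link and time-step, apart from the shared random bits. Its decision rule solves a finite but very large zero-sum game, and we do not give an efficient implementation. For $p<ND$ our bounds do not always match, and we do not know whether the term $NDp$ is optimal.
\end{Remark}

\section{Conclusions}
Two function values per agent suffice to track the minimizer of a nonsmooth, arbitrarily varying sum of convex functions, with regret linear in the path length up to logarithms. When $p\ge ND$, the square-root growth of the minimax regret ends at about $T=p^3(1+\omega)$, whatever the number of agents. Beyond that point the regret per unit of path length is $\sqrt Np^2$ up to logarithms, on every such digraph. An efficient algorithm and the exact cost of latency in low dimension remain open.

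\appendix[Proof of Lemma~\ref{lem:oracle}]
We may replace the $g_j$ by their projections and take $e$ in the subspace. The function $\varphi$ is odd and satisfies $0\le\varphi'\le1$ and $|t-\varphi(t)|\le\min\{|t|,\vartheta\}$. Differentiating the Gaussian kernel and using the $L^2$ norms of the Hermite polynomials gives $|\varphi^{(i+1)}|\le\sqrt{i!}\,\nu^{-i}$. The nodes are the zeros of the Chebyshev polynomial $T_L$. Hence $|\epsilon_l|\ge1/L$ and $|\lambda_l|=1/|\epsilon_lT_L'(\epsilon_l)|\le1$ for $l\ge1$. Write $\Delta_j=\varphi(\bar y)-\varphi(\bar y-y_j/N)$, so that $|\Delta_j|\le|y_j|/N$.

For 1), let $W=\frac1N\sum_j\ip{g_j}{\zeta_j}$. It is Gaussian with variance at most $\nu^2$. Put $c(\epsilon)=\E\varphi'(\ip gu+\epsilon W)$. Given $l=0$, integration by parts yields $\E[(\bar y-\varphi(\bar y))u]=(1-c(0))g$. Given $l\ge1$, the variable $\bar y-y_j/N$ is independent of $\zeta_j$, so $\E[\Delta_j\zeta_j]=\epsilon_lc(\epsilon_l)g_j/N$. Thus
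\[
\E\hat g=\Big(1-c(0)+\sum_{l=1}^L\lambda_lc(\epsilon_l)\Big)g .
\]
We have $|c^{(L)}|\le\sqrt{L!}\,\nu^{-L}\E W^L\le\sqrt{L!}\,(L-1)!!\le L!$. The error of Chebyshev interpolation is at most $2^{1-L}\sup|c^{(L)}|/L!\le2^{1-L}$, which is negligible.

For 2), the case $l=0$ contributes $\lesssim\vartheta\,\E[|\ip gu|\ip ue^2]\lesssim\nu\|g\|$. Let $l\ge1$, and suppose first that $\|g\|<\nu$. We have
\[
\Delta_j=\frac{y_j}N\int_0^1\varphi'(\bar y-ty_j/N)\,dt,
\]
and the argument of $\varphi'$ is centered Gaussian with variance at most $5\nu^2$. The integrand lies in $[0,1]$ and has mean at most $\mathbb P(|\mathcal N(0,6\nu^2)|>\vartheta)$. By H\"older's inequality the contribution is negligible.

Suppose now that $\|g\|\ge\nu$. Put $t_j=\ip{\zeta_j}e$ and $\partial_j=\partial/\partial t_j$. Two Gaussian integrations by parts give
\[
\E\Big(\sum_j(t_j\Delta_j-\partial_j\Delta_j)\Big)^2=\sum_j\E\Delta_j^2+\sum_{j,k}\E[\partial_k\Delta_j\,\partial_j\Delta_k].
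\]
Here $\E y_j^2\le2$ and $|\partial_j\Delta_j|\le1/N$. For $k\ne j$, the bound $|\varphi''|\le1/\nu$ gives $|\partial_k\Delta_j|\le|y_j|/(\nu N^2)$. So the right side is at most $5\nu^2$. Also $\sum_j\partial_j\Delta_j=\epsilon_l\varphi'(\bar y)\ip ge$. The contribution is therefore $\lesssim\ip ge^2+\nu^2\le\ip ge^2+\nu\|g\|$.

For 3), note that $|\ip{\hat g}e|\lesssim|\ip gu\ip ue|+\frac1N\sum_j|y_jt_j|$. A product of two centered Gaussian variables of bounded variance has $L^d$ norm at most $Cd$.

\end{document}
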